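\documentclass[]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ch}{\hat{\mathbf{C}}}
\newcommand{\CP}{\mathbf{C}_P}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of the convergence of conformal prediction sets on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In many regression problems the response is a direction, a frame or a subspace, and so takes values on a manifold. For such data, Cholaquidis, Gamboa and Moreno gave a rate at which a kernel-based conformal prediction set approaches the oracle set. We give a short, self-contained proof of their theorem. It rests on one observation: the two sets are almost nested and have almost the same probability, so they almost coincide. The proof needs no uniform consistency of the density estimator, no Vapnik--Chervonenkis theory and no estimate of the oracle cut-off. It gives the stated rate, uniformly over all values of the covariate, for every margin exponent $\gamma\geq1/3$, and it uses only the upper half of the margin condition. The original statement does not restrict $\gamma$, but an example on the circle shows that it is false for each $\gamma<1/3$. In that range our proof gives a slower rate.
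\end{abstract}

\section{Introduction}

Conformal prediction turns a score, which measures how well a point agrees with a sample, into a prediction set with a prescribed coverage. The guarantee holds at every sample size and requires only exchangeable data. The standard account is the book \cite{vgs}.

Coverage alone does not make a set informative, so one also asks whether it is close to the smallest set with that coverage. For scores built from a kernel density estimator, rates of convergence were obtained in \cite{lrw}. They were extended in \cite{lw} to regression with a real response. In both works the conformal set is enclosed between two level sets of the estimator, and the cut-off of these sets is shown to approach the optimal one.

A separate line of work concerns the coverage of a conformal set once the sample has been observed. When the same data serve to fit the score and to calibrate it, this coverage can be far from the nominal level, as shown in \cite{bian}. In \cite{liang} it is controlled for stable regression algorithms, after a small inflation of the set. In this note we use coverage given the sample to obtain convergence to the optimal set.

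\section{Conformal sets on manifolds}

Conformal methods for non-Euclidean responses include \cite{lugosi} for metric spaces and \cite{amiri} for scores based on the geodesic distance. We are concerned with the work of Cholaquidis, Gamboa and Moreno \cite{cgm}, who carry the method of \cite{lw} to a compact manifold, possibly with boundary. Their main result, Theorem 2 of \cite{cgm}, bounds the volume of the symmetric difference between the conformal set and the oracle set.

Their proof starts from the uniform consistency theorem of \cite{cfm}, which in turn uses the boundary expansion of \cite{berry}. A further covering argument bounds the estimator from above. Empirical distribution functions are handled by a Vapnik--Chervonenkis inequality and a comparison of level sets at nearby covariates. A perturbation lemma from \cite{lw} then locates the cut-off, and the points near the boundary are treated through reach and Minkowski content.

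We use none of these results. Our argument has three steps.
\begin{enumerate}
\item Outside a set of small volume, the conformal set is nearly a level set of the true density, at \emph{some} level. This needs only a pointwise estimate.
\item Given the sample, the conformal set has probability close to $1-\alpha$. This follows from exchangeability, because the kernel estimator is not nearly constant on a large set.
\item Level sets of one function are nested, so the probability of their symmetric difference is the difference of their probabilities.
\end{enumerate}
We never need to know whether the level in the first step is close to the oracle level. Also, the random events involved depend on the covariate only through its cell, so uniformity in the covariate requires no extra argument.

Several ingredients are borrowed. The inclusions \eqref{sandwich} are the sandwich lemma of \cite{lrw}. Integrating a pointwise deviation bound is the usual practice for plug-in rules, see \cite{at,rv}, and the bias computation is standard, compare \cite{berry}. The idea of adding many test points at once is due to \cite{liang}; we apply it to a high moment. We avoid the inflation needed there by means of Esseen's inequality \cite{esseen}. Comparing sets of equal mass is familiar from the Neyman--Pearson lemma and from minimum volume sets \cite{polonik97}. Recently, Ohn \cite{ohn} has separated coverage from shape for split conformal sets in Euclidean space, under upper and lower margin bounds at all levels near the oracle level. The only probabilistic tools that our proof of the theorem takes for granted are the inequalities of Markov and Bernstein.

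\subsection{The oracle set in brief}

Fix $\alpha\in(0,1)$. Let $P_x$ be the law of the response $Y$ given $X=x$, and let $p(\cdot|x)$ be its density. The oracle set is
\[
\CP(x)=\{y:p(y|x)\geq t_x\},\qquad\text{where $t_x$ satisfies }P_x(\CP(x))=1-\alpha .
\]
To estimate it, the method of \cite{lw} divides the covariate space into cells. A candidate $y$ is ranked among the responses in the cell of $x$ by an estimated density, and it is kept unless its rank is in the lowest fraction $\alpha$.

\section{Assumptions}\label{assump}

Let $(X_i,Y_i)$, $1\leq i\leq n$, be i.i.d.\ copies of $(X,Y)$. As in \cite{cgm}, the support of $X$ is $[0,1]^d$, and $Y$ lies in a compact $\ell$-dimensional submanifold $\M\subset\mathbb{R}^D$ with volume measure $\nu$. We put
\[
w_n=(\log n/n)^{1/(d+2)}
\]
and partition $[0,1]^d$ into cubes $A_k$ of side $w_n$, rounded up to $1/\lfloor1/w_n\rfloor$ so that the cubes fit. The density of $Y$ given $X\in A_k$ is written $p(\cdot|A_k)$. The hypotheses are those of \cite{cgm}.

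\begin{itemize}
\item[H0] $\M$ and its boundary $\partial\M$, which may be empty, are of class $\mathcal{C}^2$.
\item[H1] $(X,Y)$ has a density with respect to the product of Lebesgue measure and $\nu$.
\item[H2] The density of $X$ satisfies $0<b_1\leq p_X\leq b_2<\infty$ on $[0,1]^d$.
\item[H3] $\|p(\cdot|x)-p(\cdot|x')\|_\infty\leq L\|x-x'\|$ for all $x,x'\in[0,1]^d$.
\item[H4] $\inf_xt_x>0$, and there are $a_1,a_2,\gamma,\eta_0>0$ such that
\[
a_1\eta^\gamma\leq P_x\bigl(|p(\cdot|x)-t_x|<\eta\bigr)\leq a_2\eta^\gamma
\qquad\text{for all $x$ and }0<\eta\leq\eta_0 .
\]
\item[H5] The densities $p(\cdot|A_k)$ are of class $\mathcal{C}^2$.
\end{itemize}

Hypothesis H4 is a margin condition in the sense of \cite{polonik95}. We shall use only its upper inequality.

Let $\gamma_n=\lfloor b_1nw_n^d/2\rfloor$. The bandwidths $h_m$ and the rates $c_m$ are positive sequences that tend to zero and satisfy
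\begin{equation}\label{band}
mh_m^{\ell+3}/\log m\to\infty,\qquad h_m/c_m^2\to0 .
\end{equation}
In \cite{cgm} these limits are taken along $m=\gamma_n$. This is the same condition, because $\gamma_n$ takes every large integer value.

We make explicit two conventions on which the proof in \cite{cgm} also relies.
\begin{enumerate}
\item Hypothesis H5 is uniform: in a fixed finite atlas, the $\mathcal{C}^2$ norms are bounded independently of $n$ and $k$. Theorem 1 of \cite{cgm} needs this to take a supremum over cells that change with $n$, and the smoothness assumption in \cite{lw} is uniform as well.
\item At least one of the sequences $(h_m)$ and $(c_m)$ is eventually non-increasing. Some such convention is needed to relate $c_{\gamma_n}$ to the bandwidths in use, which are indexed by the cell counts $n_k$. In \cite{cgm} it enters in Lemma 1, where the index $n_k$ is replaced by $\gamma_n$.
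\end{enumerate}
The second convention is used only through its immediate consequence
\begin{equation}\label{hbar}
\bar h_n:=\sup_{m\geq\gamma_n}h_m=o(c_{\gamma_n}^2).
\end{equation}

\section{Convergence of the kernel-based sets}

Let $n_k$ be the number of $X_i$ in $A_k$, and let $K(u)=\pi^{-\ell/2}e^{-u^2}$ be the Gaussian kernel. For $x\in A_k$ and $y,v\in\M$, define
\begin{align*}
\hat p(v|A_k)&=\frac{1}{n_kh_{n_k}^\ell}\sum_{i:X_i\in A_k}K\Bigl(\frac{\|Y_i-v\|}{h_{n_k}}\Bigr),\\
\hat p^{(x,y)}(v|A_k)&=\frac{n_k}{n_k+1}\,\hat p(v|A_k)+\frac{\theta}{(n_k+1)h_{n_k}^\ell}K\Bigl(\frac{\|y-v\|}{h_{n_k}}\Bigr).
\end{align*}
The value $\theta=1$ treats $y$ like a sample point, while the formula printed in \cite{cgm} has $\theta=h_{n_k}^{\ell-1}$. Our results hold for every $\theta\in[0,1]$, so both are covered. The conformal set is $\Ch_n(x)=\{y:\pi_{n,k}(x,y)\geq\alpha\}$, where
\[
\pi_{n,k}(x,y)=\frac{1+\#\{i:X_i\in A_k,\ \hat p^{(x,y)}(Y_i|A_k)\leq\hat p^{(x,y)}(y|A_k)\}}{n_k+1}.
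\]

Our first result says that this set has the right probability given the sample. It requires no margin condition. All proofs are in the Appendix.

\begin{theorem}\label{coverage}
Assume H0--H3 and H5. There is a constant $A$ such that, outside an event of probability $\mathcal{O}(n^{-\lambda})$ for every $\lambda>0$,
\[
\sup_{x\in[0,1]^d}\bigl|P_x(\Ch_n(x))-(1-\alpha)\bigr|\leq A\,\bar h_n^{1/2}.
\]
\end{theorem}

The main theorem follows by the nesting argument described above.

\begin{theorem}\label{main}
Assume H0--H3, H5 and the upper inequality in H4. There is a constant $A$ such that, outside an event of probability $\mathcal{O}(n^{-\lambda})$ for every $\lambda>0$,
\begin{equation}\label{general}
\sup_{x\in[0,1]^d}\nu\bigl(\Ch_n(x)\triangle\CP(x)\bigr)\leq A\bigl(\bar h_n^{1/2}+\bar h_n^{3\gamma/2}\bigr).
\end{equation}
In particular, if $\gamma\geq1/3$, then for every $\lambda>0$
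\begin{equation}\label{original}
\Prob\Bigl(\max_{1\leq i\leq n}\nu\bigl(\Ch_n(X_i)\triangle\CP(X_i)\bigr)>c_{\gamma_n}\Bigr)=\mathcal{O}(n^{-\lambda}).
\end{equation}
\end{theorem}

\begin{remark}
Equation \eqref{original} is the conclusion of Theorem 2 of \cite{cgm}, with the constant $A_\lambda$ there equal to $1$. For $h_m=m^{-1/(\ell+3)}\log m$ it gives their rate $n^{-1/((\ell+3)(d+2))}$, up to logarithms.
\end{remark}

\section{Very flat densities: an example on the circle}

Theorem 2 of \cite{cgm} is stated for all $\gamma>0$. Its proof uses a bound, Lemma 4 there, that is linear in the error $v$ of the density estimator, whereas H4 gives only $v^\gamma$. This makes no difference in the usual case $\gamma=1$. For small $\gamma$, however, the statement fails, and the range in Theorem \ref{main} cannot be enlarged.

Let $0<\gamma<1/3$, and let $\M$ be the unit circle with angle $\vartheta\in(-\pi,\pi]$. Take $X$ uniform on $[0,1]^d$, and $Y$ independent of $X$ with density
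\[
f(\vartheta)=\frac1{2\pi}+\frac1{4\pi}\operatorname{sgn}(\sin\vartheta)\,|\sin\vartheta|^{1/\gamma}.
\]
For $\alpha=\int_{-\pi}^0f$ we have $t_x=1/(2\pi)$ and $\CP(x)=[0,\pi]$. The density is positive and $\mathcal{C}^2$, and for small $\eta$ the set $\{|f-t_x|<\eta\}$ has length $4\arcsin((4\pi\eta)^\gamma)$. So H0--H5 hold. The sequences
\[
h_m=m^{-1/4}\log m,\qquad c_m=m^{-1/8}\log m
\]
satisfy \eqref{band}, and $h_m$, $c_m$ and $h_m/c_m$ are all eventually decreasing.

\begin{proposition}\label{counter}
In this model, for every $A>0$,
\[
\liminf_{n\to\infty}\Prob\Bigl(\max_{1\leq i\leq n}\nu\bigl(\Ch_n(X_i)\triangle\CP(X_i)\bigr)>Ac_{\gamma_n}\Bigr)\geq\frac13 .
\]
\end{proposition}

\section{Conclusions and future work}

Comparing the probabilities of the two sets, in place of their cut-offs, proves the main theorem of \cite{cgm} for exactly the exponents $\gamma$ for which it is true. It also removes the lower margin bound and makes the result uniform in the covariate.

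We chose the scales in the proof to match the rate of \cite{cgm}, and we do not claim that this rate is optimal. Sharp rates, and rates on non-compact manifolds, are not addressed here.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}

Throughout, $n$ is large, and $C$ and $\kappa$ are positive constants that may change from line to line. They do not depend on $n$, on $x$ or on the cell. We use Bernstein's inequality in the following form: if $W$ is a sum of independent variables with values in $[0,1]$, then
\begin{equation}\label{bernstein}
\Prob(|W-\E W|\geq s)\leq2\exp\Bigl(-\frac{s^2}{2\E W+s}\Bigr),\qquad s>0 .
\end{equation}

\subsection{Reduction to one cell}\label{reduction}

There are at most $n$ cells, and $2\gamma_n\leq\E n_k\leq C\gamma_n$ by H2. By \eqref{bernstein}, all the $n_k$ lie in $[\gamma_n,C\gamma_n]$ outside an event of probability at most $2ne^{-\kappa\gamma_n}$.

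Fix a cell $A_k$ and condition on the set of indices $i$ with $X_i\in A_k$, assuming that its size $m$ is in this range. The corresponding responses, relabelled $Y_1,\dots,Y_m$, are i.i.d.\ with density $f=p(\cdot|A_k)$. Let $Q$ be their law, and let $\Ch$ be the common value of $\Ch_n(x)$ for $x\in A_k$.

Call an event \emph{typical} if it fails with probability $\mathcal{O}(m^{-\lambda})$ for every $\lambda>0$, uniformly in the choices just made. Since $m\geq\gamma_n\geq n^{2/(d+2)}$, we may take a union bound over the cells. It is therefore enough to prove both theorems for $x\in A_k$, with $h_m$ in place of $\bar h_n$, on a typical event that does not depend on $x$.

Put
\[
h=h_m,\quad\delta=h^{1/2},\quad\eps=h^{3/2},\quad r=\lceil\delta^{-1}\log^2m\rceil,\quad N=m(\sqrt\pi\,h)^\ell .
\]
By \eqref{band} we have $h\geq m^{-1/(\ell+3)}$, whence $r+1\leq\delta m$ and $r\leq\eps N$. Moreover $w_n^2=\log n/(nw_n^d)\leq C\log m/m=o(\eps^2)$. As $f$ is an average of the densities $p(\cdot|x')$ over $x'\in A_k$, H3 gives
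\begin{equation}\label{close}
\|p(\cdot|x)-f\|_\infty\leq Cw_n\leq\eps\qquad\text{for all }x\in A_k .
\end{equation}

Write $G_b(y,z)=e^{-\|y-z\|^2/b^2}$ and
\[
S(y)=\sum_{i=1}^mG_h(y,Y_i)=N\hat p(y|A_k).
\]
Let $j=\lceil\alpha(m+1)\rceil-1$, so that $|j-\alpha m|\leq1$. Let $T\in[1,m]$ be the $j$th smallest of $S(Y_1),\dots,S(Y_m)$. By definition, $y\in\Ch$ if and only if at least $j$ indices satisfy $S(Y_i)\leq S(y)+\theta(1-G_h(y,Y_i))$. The last term lies in $[0,1]$, so
\begin{equation}\label{sandwich}
\{S\geq T\}\subset\Ch\subset\{S\geq T-1\}.
\end{equation}

Finally, let $\M_\delta$ be the set of points of $\M$ at Euclidean distance at least $\delta$ from $\partial\M$, with $\M_\delta=\M$ if there is no boundary. For Euclidean balls $B(y,\varrho)$ we have
\begin{equation}\label{volume}
\nu(\M\cap B(y,\varrho))\leq C\varrho^\ell,\qquad\nu(\M\setminus\M_\delta)\leq C\delta .
\end{equation}
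Both bounds are read off in finitely many bi-Lipschitz charts, in which $\M$ is a piece of a half-space and $\partial\M$ is a piece of its bounding hyperplane.

\subsection{Proof of Theorem \ref{coverage}}

The first lemma says that the kernel estimator is accurate at most points.

\begin{lemma}\label{accuracy}
For $y\in\M_\delta$ and $0<b\leq h$,
\begin{equation}\label{bias}
\bigl|(\sqrt\pi\,b)^{-\ell}\,\E G_b(y,Y_1)-f(y)\bigr|\leq Cb^2 .
\end{equation}
On a typical event, the set $E=\{y\in\M:|S(y)/N-f(y)|>\eps\}$ has volume at most $C\delta$.
\end{lemma}

\begin{proof}
By the inverse function theorem and compactness, a neighbourhood of $y$ in $\M$ that contains $\M\cap B(y,\delta/2)$ is a graph over the tangent space:
\[
z=y+u+g(u),\qquad u\in T_y\M,\quad\|u\|<\delta/2,\quad g(u)\perp T_y\M,
\]
with $g(0)=0$, $Dg(0)=0$ and $\|D^2g\|\leq C$. The boundary does not cut this graph, because $\|z-y\|<\delta$ on it. In these coordinates $\|z-y\|^2=\|u\|^2+\|g(u)\|^2$, and the volume element is $\det(I+Dg^\top Dg)^{1/2}=1+\mathcal{O}(\|u\|^2)$. By H5 and Taylor's formula,
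\[
G_b(y,z)f(z)\,d\nu(z)=e^{-\|u\|^2/b^2}\Bigl(f(y)+\langle\nabla f(y),u\rangle+\mathcal{O}\bigl(\|u\|^2+\|u\|^4/b^2\bigr)\Bigr)du .
\]
The linear term integrates to zero, and the error term to $\mathcal{O}(b^{\ell+2})$. The rest of $\M$ and the Gaussian tail $\|u\|\geq\delta/2$ each contribute $\mathcal{O}(e^{-1/(8b)})$, because $\delta^2\geq b$. This proves \eqref{bias}.

Hence, for $y\in\M_\delta$, we have $|\E S(y)-Nf(y)|\leq N\eps/2$ and $\E S(y)\leq CN$. By \eqref{bernstein}, $\Prob(y\in E)\leq2e^{-\kappa N\eps^2}$. Integrating in $y$ and using Markov's inequality,
\[
\Prob\bigl(\nu(E\cap\M_\delta)>\delta\bigr)\leq C\delta^{-1}\exp(-\kappa mh^{\ell+3}).
\]
The second claim now follows from \eqref{band} and \eqref{volume}.
\end{proof}

The second lemma says that $T$ is an approximate $\alpha$-quantile of $S$ under $Q$.

\begin{lemma}\label{quantile}
On a typical event,
\[
Q(S<T-r)\leq\alpha+2\delta\qquad\text{and}\qquad Q(S>T+r)\leq1-\alpha+2\delta .
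\]
\end{lemma}

\begin{proof}
Draw $r$ new points $Y_{m+1},\dots,Y_{m+r}$ independently from $Q$, leaving $S$ and $T$ unchanged. The scores $s_i=\sum_{i'=1}^{m+r}G_h(Y_i,Y_{i'})$, $1\leq i\leq m+r$, are exchangeable, and
\[
S(Y_i)\leq s_i\leq S(Y_i)+r .
\]
Let $J=j-1+r$. Call an index $i$ \emph{low} if at most $J$ scores are $\leq s_i$. At most $J$ indices are low. By exchangeability, the probability that all $r$ new indices are low is therefore at most $\binom Jr/\binom{m+r}r\leq(J/m)^r\leq(\alpha+\delta)^r$.

If every new point lies in $\{S<T-r\}$, then every new score is less than $T$. At most $j-1$ old scores are less than $T$, so all the new indices are low. Thus
\[
\E\bigl[Q(S<T-r)^r\bigr]\leq(\alpha+\delta)^r .
\]
By Markov's inequality, the first bound fails with probability at most
\[
\Bigl(\frac{\alpha+\delta}{\alpha+2\delta}\Bigr)^r\leq e^{-\delta r}\leq e^{-\log^2m}.
\]
For the second bound, reverse the order of the scores. At most $m-j$ old scores exceed $T+r$, so the same argument applies with $J=m-j+r\leq(1-\alpha+\delta)m$.
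\end{proof}

The third lemma says that little mass lies between $T-r$ and $T+r$. The reason is that the values of $S$ at separated points fluctuate by much more than $r$, and are almost uncorrelated.

\begin{lemma}\label{flat}
On a typical event, $Q(|S-T|\leq r)\leq C\delta$.
\end{lemma}

\begin{proof}
Let $U=\{y\in\M_\delta:f(y)\geq\delta\}$ and $F=U\cap\{|S-T|\leq r\}$. Since $f$ is bounded, \eqref{volume} gives $Q(\M\setminus U)\leq C\delta$. So it suffices to show that $\nu(F)\leq\delta$ is typical.

Fix an integer $q\geq1$, on which the constants below may depend. Call $(y_1,\dots,y_q)\in U^q$ \emph{separated} if its points are at mutual distance at least $h^{2/3}$. For such a tuple, $Z=(S(y_1),\dots,S(y_q))$ is a sum of $m$ independent copies of
\[
V=\bigl(G_h(y_1,Y_1),\dots,G_h(y_q,Y_1)\bigr)\in[0,1]^q .
\]
By \eqref{bias} with $b=h$ and $b=h/\sqrt2$, we have $\E V_a\leq Ch^\ell$ and $\E V_a^2\geq\kappa\delta h^\ell$. For $a\neq a'$, separation gives $V_aV_{a'}\leq\exp(-h^{-2/3}/4)\leq h^{2\ell}$. So the covariance matrix of $V$ is $\operatorname{diag}(\E V_a^2)+\mathcal{O}(h^{2\ell})$. As $h^\ell=o(\delta)$,
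\[
\Var\langle u,V\rangle\geq\kappa\delta h^\ell\|u\|^2\qquad\text{for all }u\in\mathbb{R}^q .
\]

Let $I=[-1/q,1/q]^q$. Esseen's inequality states that, for all $z\in\mathbb{R}^q$,
\begin{equation}\label{esseen}
\Prob(Z\in z+[0,1]^q)\leq C\int_I\bigl|\E e^{\mathrm{i}\langle u,Z\rangle}\bigr|\,du .
\end{equation}
Indeed, the Fej\'er kernel $\psi(v)=\int_Ie^{\mathrm{i}\langle u,v\rangle}\prod_a(1-q|u_a|)\,du$ is non-negative, and at least $\kappa$ on $[0,1]^q$, while $\E\psi(Z-z)$ is at most the integral in \eqref{esseen}. If $u\in I$ and $V'$ is an independent copy of $V$, then $|\langle u,V-V'\rangle|\leq1$, and so
\[
\bigl|\E e^{\mathrm{i}\langle u,V\rangle}\bigr|^2=\E\cos\langle u,V-V'\rangle\leq1-\tfrac12\Var\langle u,V\rangle .
\]
With $\sigma^2=m\delta h^\ell$, the integrand in \eqref{esseen} is thus at most $e^{-\kappa\sigma^2\|u\|^2}$. Hence $Z$ falls in any given unit cube with probability at most $C\sigma^{-q}$.

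If $y_1,\dots,y_q\in F$, then $Z\in[i-r,i+r+1]^q$ for some $i\in\{1,\dots,m\}$. Therefore every separated tuple satisfies
\[
\Prob(y_1,\dots,y_q\in F)\leq Cm(r/\sigma)^q .
\]
On the other hand, if $\nu(F)>\delta$, the separated tuples in $F^q$ have product volume at least $(\delta/2)^q$. To see this, choose the points one at a time; by \eqref{volume}, each excludes a volume of at most $Ch^{2/3}=o(\delta)$. By Fubini's theorem and Markov's inequality,
\[
\Prob(\nu(F)>\delta)\leq Cm\Bigl(\frac r{\sigma\delta}\Bigr)^q,
\qquad\text{where}\quad
\frac r{\sigma\delta}\leq\frac{2\log^2m}{(mh^{\ell+5/2})^{1/2}}\leq\frac{2\log^2m}{m^{1/(4\ell+12)}} .
\]
Since $q$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{coverage}]
By \eqref{sandwich} and Lemmas \ref{quantile} and \ref{flat}, on a typical event
\[
Q(\Ch)\leq Q(S\geq T-r)\leq1-\alpha+C\delta,\qquad Q(\M\setminus\Ch)\leq Q(S\leq T+r)\leq\alpha+C\delta .
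\]
Together with \eqref{close}, this gives
\begin{equation}\label{mass}
|P_x(\Ch)-(1-\alpha)|\leq C\delta\qquad\text{for all }x\in A_k,
\end{equation}
which is what had to be shown.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Work on the typical event where $\nu(E)\leq C\delta$ and \eqref{mass} hold. Fix $x\in A_k$, and write $p=p(\cdot|x)$, $t=t_x$, $\CP=\CP(x)$ and $s=T/N$. By \eqref{close}, $P_x(E)\leq C\delta$, and $|S/N-p|\leq2\eps$ outside $E$. Since $1/N\leq\eps$, \eqref{sandwich} gives
\begin{equation}\label{level}
p\geq s-3\eps\ \text{ on }\Ch\setminus E,\qquad p<s+2\eps\ \text{ on }\M\setminus(\Ch\cup E).
\end{equation}

Let $B=E\cup\{|p-t|<4\eps\}$. By H4, $P_x(B)\leq C(\delta+\eps^\gamma)$. If $s\geq t$, then \eqref{level} shows that $\Ch\setminus\CP\subset B$. If $s<t$, it shows that $\CP\setminus\Ch\subset B$. So one of these two differences has probability at most $P_x(B)$, and the other exceeds it by at most $|P_x(\Ch)-P_x(\CP)|$. By \eqref{mass},
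\[
P_x(\Ch\triangle\CP)\leq2P_x(B)+C\delta\leq C(\delta+\eps^\gamma).
\]

It remains to pass from probability to volume. We have $\alpha=P_x(p<t)\leq t\,\nu(\M)$. Likewise, by \eqref{mass} and \eqref{level},
\[
\alpha-C\delta\leq P_x\bigl(\M\setminus(\Ch\cup E)\bigr)\leq(s+2\eps)\,\nu(\M).
\]
Hence $p\geq\alpha/(2\nu(\M))$ on $(\Ch\cup\CP)\setminus E$, and
\[
\nu(\Ch\triangle\CP)\leq\nu(E)+C\,P_x(\Ch\triangle\CP)\leq C\bigl(h^{1/2}+h^{3\gamma/2}\bigr).
\]
This proves \eqref{general}. If $\gamma\geq1/3$, the right side of \eqref{general} is $o(c_{\gamma_n})$ by \eqref{hbar}, which gives \eqref{original}. \qed

\begin{remark}
Suppose that the lower bound in H4 holds on each side of $t_x$ separately, as it does under the conditions of \cite{lrw}. Then Theorem \ref{main} does not need Lemma \ref{flat}. Indeed, since $r\leq\eps N$, Lemmas \ref{accuracy} and \ref{quantile} give $P_x(p<s-3\eps)\leq\alpha+C\delta$ and $P_x(p>s+3\eps)\leq1-\alpha+C\delta$. The two lower bounds force $|s-t|\leq3\eps+C\delta^{1/\gamma}$. By \eqref{level}, $\Ch\triangle\CP$ then lies in $E\cup\{|p-t|\leq6\eps+C\delta^{1/\gamma}\}$, whose volume is at most $C(\delta+\eps^\gamma)$.
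\end{remark}

\subsection{Proof of Proposition \ref{counter}}

Fix a cell and keep the notation of Subsection \ref{reduction}. Let $\tau=m^{-1/8}\log^2m$. Then $\tau/h\geq m^{1/8}$, and $\tau/c_{\gamma_n}\to\infty$ because $\gamma_n\leq m\leq C\gamma_n$. For $\vartheta\in[\tau,2\tau]$, the difference $\Delta_\vartheta=S(-\vartheta)-S(\vartheta)$ is a sum of $m$ independent copies of
\[
\xi=G_h(-\vartheta,Y_1)-G_h(\vartheta,Y_1)\in[-1,1].
\]

The constant part of $f$ contributes nothing to $\E\xi$, by rotational symmetry. The remaining part is $\mathcal{O}(\tau^{1/\gamma})$ on the arc $[-3\tau,3\tau]$, and off this arc both kernels are smaller than any power of $1/m$. So $|\E\xi|\leq Ch\tau^{1/\gamma}$. Also $|\xi|\geq1/3$ when $|Y_1-\vartheta|\leq h$, so $\Var\xi\geq\kappa h$. Therefore
\[
\frac{1+|\E\Delta_\vartheta|}{(\Var\Delta_\vartheta)^{1/2}}\leq C(mh)^{-1/2}+C(mh)^{1/2}\tau^{1/\gamma}\to0,
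\]
since the last term is of order $m^{3/8-1/(8\gamma)}$ up to logarithms, and $\gamma<1/3$. The summands are bounded and $\Var\Delta_\vartheta\to\infty$, so Lindeberg's central limit theorem applies along any sequence of admissible $m$ and $\vartheta$. Hence $\Prob(\Delta_\vartheta\geq1)\to1/2$ uniformly.

If $\Delta_\vartheta\geq1$ and $\vartheta\in\Ch$, then $-\vartheta\in\Ch$ by \eqref{sandwich}. But $\CP$ contains $\vartheta$ and not $-\vartheta$. So whenever $\Delta_\vartheta\geq1$, one of the points $\pm\vartheta$ lies in $\Ch\triangle\CP$. It follows that
\[
\nu(\Ch\triangle\CP)\geq W:=\nu\{\vartheta\in[\tau,2\tau]:\Delta_\vartheta\geq1\}.
\]
Now $0\leq W\leq\tau$ and $\E W=(1/2+o(1))\tau$, so $\Prob(W\geq\tau/4)\geq1/3-o(1)$. The cell contains sample points and $\tau/c_{\gamma_n}\to\infty$, which proves the proposition. \qed

\end{document}
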